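# A Faber–Krahn Threshold for Compressed Smooth Sparse Decomposition with Locally Supported Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed Smooth Sparse Decomposition (CSSD) separates a smooth background from an $s$-sparse anomaly by $\ell_1$ minimization on compressed data. Its recovery theorem allows a locally supported anomaly basis to have any restricted isometry constant $\delta_{2s}<1$. We give a counterexample and determine how large this constant can be. Consider bases on a $d$-dimensional grid whose columns are supported in cubes of side $l$, with a sufficiently incoherent background and a sufficiently accurate sensing matrix. For fixed $d$, as $l\to\infty$ and $s/l^d\to\infty$, the threshold $\delta^*$ for a recovery guarantee over all such bases satisfies
$$1-\delta^*=(1+o(1))\,\frac{\Lambda_d\,l^2}{2\,(2s)^{2/d}},$$
where $\Lambda_d$ is the first Dirichlet eigenvalue of the ball of unit volume. Below the threshold, recovery is stable. Above it, we construct bases with independent, equal-norm columns for which exact recovery fails with every sensing matrix, including the identity. We also determine the critical condition number up to factors depending only on $d$, for all $l\ge4$ and large $s$.

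*Key words*: compressive sensing; smooth sparse decomposition; restricted isometry; local support; Faber–Krahn inequality.

## 1 Introduction

Defects in inspection images often occupy a few small patches on a smooth background. Mou and Shi (2022) model such an image as $y=B\theta+D\theta_a$. Here $B$ spans the backgrounds, the columns of $D$ (their $B_a$) have local support, and $\theta_a$ is $s$-sparse. Given compressed data $y'\approx Ay$, their CSSD method solves
$$\min_{\theta,\theta_a}\|\theta_a\|_1\quad\text{s.t.}\quad\|A(B\theta+D\theta_a)-y'\|_2\le\epsilon.\tag{1}$$
Their recovery theorem (Theorem 2.4 there) bounds the error in both components by a multiple of $\epsilon$. It permits any restricted isometry constant (RIC) $\delta_{2s}(D)<1$, provided the background is incoherent enough and the RIC of $A$ is small enough.

For general matrices, $\ell_1$ recovery is guaranteed when $\delta_{2s}<1/\sqrt2$ (Cai & Zhang, 2014), and this constant cannot be raised (Davies & Gribonval, 2009). Those results ignore the position of the nonzero entries of a column. Nelson and Nguyen (2013) limit how sparse the columns of a restricted isometry can be, again without a geometric constraint. The CSSD model thus raises two questions:

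(i) Does local support allow recovery beyond $1/\sqrt2$?

(ii) If so, does it allow every $\delta_{2s}<1$?

The answers are yes, when $s$ is large compared with $l^d$, and no. As $l$ and $s/l^d$ grow, the threshold satisfies
$$1-\delta^*\sim\frac{\pi^2}{8}\,\frac{l^2}{s^2}\quad\text{for signals }(d=1),\qquad 1-\delta^*\sim\frac{\pi j_{0,1}^2}{4}\,\frac{l^2}{s}\quad\text{for images }(d=2),$$
where $j_{0,1}\approx2.405$ is the first zero of the Bessel function $J_0$.

The closest techniques come from spectral theory. Cutting off an eigenvector and averaging over translates of the cutoff is the IMS localization method (Cycon et al., 1987). Chandler-Wilde, Chonchaiya and Lindner (2024) use such cutoffs to enclose the spectrum of a band matrix by finite sections, with penalties that are optimal for tridiagonal matrices. Hege et al. (2024) treat finite-range operators in higher dimensions. Chandler-Wilde, Lindner and Seifert (2026) use discrete Dirichlet eigenfunctions as cutoffs on groups, including $\mathbb Z^d$. These works address whole spectra and windows of a chosen shape. Asymptotic Faber–Krahn theory on the square lattice was developed by Shlapentokh-Rothman (2010).

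Our positive result adds Bernstein's inequality to the localization method, so that the loss depends only on the support length and the width of the spectrum. Our main contribution is a construction that attains the resulting constant in every dimension. It must be well conditioned on *all* sparse vectors, whatever the shape of their support, and still defeat $\ell_1$ minimization. To our knowledge, neither the constant nor its order in $s$ and $l$ was previously known for this recovery problem.

Section 2 states the results. Section 3 gives a counterexample that can be checked by hand, and Section 4 concludes. The proofs are in the appendices.

## 2 The Recovery Threshold

We first define the threshold, then bound it from below and from above. Throughout, $\|\cdot\|$ is the Euclidean or $L^2$ norm and $\mathbf 1$ is the all-ones vector.

### 2.1 Locally supported bases

A *grid* is a box in $\mathbb Z^d$ with $n$ points, called pixels. Let $D\in\mathbb R^{n\times q}$ with $q\le n$.

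**Definition 2.1.** *Local support.* $D$ is $l$-local if each column is supported in a cube of $l^d$ lattice points. ∎

**Definition 2.2.** *Restricted condition number.* Let $\alpha_k$ and $\beta_k$ be the minimum and maximum of $\|Dx\|^2$ over unit vectors with at most $k$ nonzero entries. Put $\gamma_k(D)=\sqrt{\beta_k/\alpha_k}$. The ordinary condition number is $\kappa(D)=\gamma_q(D)$. Each is $\infty$ if its denominator vanishes. ∎

Rescaling $D$ does not affect the signal components returned by (1). After the best rescaling, the RIC for squared norms is $\delta_k=(\gamma_k^2-1)/(\gamma_k^2+1)$. Thus $\delta_{2s}=1/\sqrt2$ corresponds to $\gamma_{2s}=1+\sqrt2$.

Let $B$ have rank $r$ and incoherence $\mu$, so that $\|m\|_\infty\le\sqrt{\mu r/n}\,\|m\|$ for all $m$ in its span. Put
$$\eta=\sqrt{\mu rsl^d/n}.$$
Let $\delta(A)$ be the least $\delta$ such that $\big|\|Ay\|^2-\|y\|^2\big|\le\delta\|y\|^2$ for all $y=B\theta+D\theta_a$ with $\theta_a$ $2s$-sparse.

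The true components are $m_0=B\theta_0$ and $a_0=D\theta_{a0}$, where $\theta_{a0}$ is $s$-sparse and $\|y'-A(m_0+a_0)\|\le\epsilon$. We write $m^*,a^*$ for the components of any minimizer of (1).

**Definition 2.3.** *Threshold.* A number $\gamma\ge1$ is admissible for $(d,k,s,l)$ if there are $\eta_0,\delta_0,C>0$, independent of the grid, with the following property. Whenever $D$ is $l$-local, $\gamma_k(D)\le\gamma$, $\eta\le\eta_0$ and $\delta(A)\le\delta_0$, we have
$$\|m^*-m_0\|+\|a^*-a_0\|\le C\epsilon$$
for all true components and all $\epsilon\ge0$. The supremum of the admissible $\gamma$ is $\Gamma_d(k,s,l)$. ∎

The threshold is nonincreasing in $l$. The recovery theorem of Mou and Shi amounts to $\Gamma_1(2s,s,l)=\infty$, except that it asks for a random $A$ with a small RIC of order $3s$. This difference is immaterial, because our examples fail for every $A$.

Let $v_d$ be the volume of the unit ball and $j$ the first positive zero of $J_{d/2-1}$. A ball of radius $R$ has first Dirichlet eigenvalue $j^2/R^2$. Set
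$$\Lambda_d=j^2v_d^{2/d},\qquad\text{so that}\qquad\Lambda_1=\pi^2,\quad\Lambda_2=\pi j_{0,1}^2 .$$

### 2.2 Recovery below the threshold

For a local basis, good conditioning on sparse vectors forces good conditioning on all vectors.

**Theorem 2.1.** *Let*
$$R=\Big(\frac{k}{v_d}\Big)^{1/d}-\frac{\sqrt d\,l}{2},\qquad\tau=\frac{j^2(l-1)^2}{4R^2}.$$
*If $R>0$ and $\tau<1/2$, then every $l$-local $D$ satisfies*
$$\frac1{\kappa(D)^2}\ \ge\ \frac1{\gamma_k(D)^2}-\frac{\tau}{1-\tau}.\qquad∎$$

The proof is in Appendix A. In particular, $\delta_k<1-2\tau$ implies that the columns are independent. For $d=1$, this condition reads $\delta_k<1-\pi^2(l-1)^2/\big(2(k-l)^2\big)$.

Once $\kappa$ is controlled, the usual block argument (Candès, 2008) gives recovery.

**Proposition 2.2.** *Let $D$ be $l$-local with $\kappa=\kappa(D)<\infty$, and suppose that $2\eta\kappa+10\,\delta(A)\kappa^2<1$. Then*
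$$\|m^*-m_0\|^2+\|a^*-a_0\|^2\le\frac{4\epsilon^2}{1-2\eta\kappa-10\,\delta(A)\kappa^2}.\qquad∎$$

The proof is in Appendix B. Under the hypotheses of Theorem 2.1, the two results give a corrected recovery theorem and the bound
$$\Gamma_d(k,s,l)\ge\sqrt{1/\tau-1}\quad\text{for every }s.\tag{2}$$

### 2.3 Failure above the threshold

**Theorem 2.3.** *Fix $d$ and $\xi\in(0,1/4)$. There are $l_0$ and $K_0$ such that the following holds whenever $l\ge l_0$, $k\ge K_0l^d$ and $\xi k\le s\le k$. Every grid with sufficiently long sides carries an $l$-local $D$ with independent, equal-norm columns such that*
$$\gamma_k(D)\le(1+C_d\,\xi)\,\frac{2}{\sqrt{\Lambda_d}}\,\frac{k^{1/d}}{l},$$
*where $C_d$ depends only on $d$. Moreover, for some vector $x$, index set $S$ and $t>0$,*
$$Dx=t\mathbf 1,\qquad|S|\le s,\qquad\|x_S\|_1>\|x_{S^c}\|_1.\qquad∎\tag{3}$$

The proof is in Appendix C. To see that (3) defeats CSSD, take any $A$ and any $B$ whose span contains $\mathbf 1$. Let $\theta_{a0}=Hx_S$ with $H>0$, and use noiseless data. Since
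$$a_0=Ht\mathbf 1-HDx_{S^c},$$
the anomaly coefficients $-Hx_{S^c}$ are feasible after a change of background. Hence every minimizer satisfies
$$\|\theta_a^*-\theta_{a0}\|_1\ge H\big(\|x_S\|_1-\|x_{S^c}\|_1\big).$$
Because $D$ is injective, $\|a^*-a_0\|\ge cH$, where $c>0$ is independent of $H$ and $\epsilon$. Exact recovery fails at $\epsilon=0$, and no bound $C\epsilon$ holds for $\epsilon>0$.

Taking $B=\mathbf 1$, $A=I$ and $n\to\infty$ gives $\delta(A)=0$ and $\eta\to0$. So every number exceeding the bound in Theorem 2.3 is inadmissible. This leads to the main result.

**Theorem 2.4.** *Fix $d\ge1$.*

*(i) Fix $\xi_0\in(0,1]$. As $l\to\infty$ and $k/l^d\to\infty$, at any relative rates and uniformly for $\xi_0k\le s\le k$,*
$$\Gamma_d(k,s,l)=(1+o(1))\,\frac{2}{\sqrt{\Lambda_d}}\,\frac{k^{1/d}}{l}.$$

*(ii) There are $c_d,C_d,s_d>0$ such that, for all $l\ge4$ and $s\ge s_d$,*
$$c_d\big(1+s^{1/d}/l\big)\le\Gamma_d(2s,s,l)\le C_d\big(1+s^{1/d}/l\big).\qquad∎$$

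The proof is in Appendix D. Setting $k=2s$ and $1-\delta^*=2/(\Gamma^2+1)$ gives the formula in the abstract.

### 2.4 Kronecker bases

For tensor data, Mou and Shi use $D=D_1\otimes\dots\otimes D_d$. Such bases tolerate worse conditioning than general local bases.

**Corollary 2.5.** *Restrict Definition 2.3 to Kronecker products of $d$ one-dimensional $l$-local bases, with $d$ fixed. As $l\to\infty$ and $k/l\to\infty$ with $\xi_0k\le s\le k$, the threshold is $(1+o(1))\,2k/(\pi l)$.* ∎

The proof is in Appendix E. The corollary retains the hypothesis on $\delta(A)$. It does not address how many measurements each mode needs.

### 2.5 Discussion

The transition is abrupt. Below the threshold, the columns are independent, and any sparsity can be handled once $\eta$ and $\delta(A)$ are small. Just above it, recovery can fail at a sparsity that is an arbitrarily small fixed fraction of $k$.

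The extremal basis has two kinds of columns. There is roughly one *hub* per $l^d$ pixels, and the hubs form a coarse lattice Laplacian. Each hub is weakly tied to roughly $l^d$ single-pixel *satellites*. A sparse vector can use a hub cheaply only if it also uses nearly all its satellites. It can therefore afford about $k/l^d$ hubs, and the Faber–Krahn inequality says that the best it can do is to arrange them in a ball. The satellites carry little energy but most of the $\ell_1$ mass, so that mass can be concentrated without changing the leading constant.

These are worst-case statements about Problem (1), and they do not constrain other decoders. A particular basis with a known condition number can be used directly in Proposition 2.2. In our examples the error may be a small fraction of $\|a_0\|$. What fails is exact recovery, and with it every error bound proportional to the noise.

## 3 A Small Counterexample

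Let $d=s=r=1$, $l=2$ and $B=\mathbf 1$, so that $\mu=1$. With $e_i$ the standard basis vectors, let $D\in\mathbb R^{n\times n}$ have columns
$$b_1=e_1,\qquad b_2=\tfrac14(e_1+e_2),\qquad b_3=e_2+\tfrac1ne_3,\qquad b_i=e_i\quad(i\ge4).$$
This matrix is triangular and invertible.

The Gram matrix of $b_1,b_2$ has eigenvalues $(9\pm\sqrt{65})/16$. That of $b_2,b_3$ differs from it, after reordering, by $n^{-2}$ in one diagonal entry. All other pairs are orthogonal. So for $n\ge5$, every two-column Gram matrix has spectrum in $[0.05,1.2]$, and $\delta_2(D)\le0.95$ whether norms are squared or not.

Since $\eta=\sqrt{2/n}\to0$, all hypotheses of the recovery theorem of Mou and Shi hold for large $n$ and a Gaussian $A$ with enough rows, with high probability.

Now take $a_0=4b_2$ and $t=1/(n-1)$. Then
$$a_0+t\mathbf 1=(1+t)(b_1+b_3)+t\sum_{i\ge4}b_i .$$
The coefficients on the right have $\ell_1$ norm $3<4$. Hence, with $\epsilon=0$, every minimizer of (1) has $a^*\ne a_0$, whatever $A$ is.

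The gap in the original proof is in the derivation of its Eq. (17). That step treats $Dh$ and $Dh'$ as orthogonal whenever $h$ and $h'$ have disjoint supports, which requires orthogonal columns.

## 4 Conclusion

Local support lets CSSD tolerate a restricted condition number of order $1+s^{1/d}/l$, and no more, when $l\ge4$ and $s$ is large. When both $l$ and $s/l^d$ are large, the leading constant is given by the Faber–Krahn inequality. The exact constant for fixed $l$ remains open, as does the threshold when the restricted isometry order $k$ is much larger than $s$.

## 5 Appendices

We use two classical inequalities.

- *Bernstein's inequality* (Zygmund, 1959). A trigonometric polynomial $g$ of degree at most $m$ satisfies $\|g''\|_\infty\le m^2\|g\|_\infty$.
- *The Faber–Krahn inequality* (Henrot, 2006). A nonzero compactly supported Lipschitz function $F$ on $\mathbb R^d$ satisfies $\|\nabla F\|^2\ge\Lambda_d\,|\{F\ne0\}|^{-2/d}\|F\|^2$.

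### Appendix A. Proof of Theorem 2.1

We may assume $\alpha_k>0$. Let $G=D^TD$ have extreme eigenvalues $\alpha\le\beta$. Choose a supporting cube for column $i$, with center $c_i$. If $G_{ii'}\ne0$, then $c_i-c_{i'}$ is an integer vector with entries of modulus at most $l-1$.

*Counting columns.* Fix $z\in\mathbb R^d$ and consider the columns with $\|c_i-z\|<R$. The closed unit cubes around their supporting pixels lie in an open ball of radius $R+\sqrt d\,l/2$, which has volume $k$. These columns are therefore supported on fewer than $k$ pixels. Any $k$ columns are independent, so there are fewer than $k$ such columns.

*Averaging.* Let $\phi$ be the first Dirichlet eigenfunction of the ball of radius $R$ about the origin, extended by zero, with $\|\phi\|=1$. For a real unit vector $x$, put $x^z_i=\phi(c_i-z)x_i$. Each $x^z$ is $k$-sparse, and $\int\|x^z\|^2dz=1$. By Plancherel's theorem,
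$$\int\langle x^z,Gx^z\rangle\,dz=\int g(\omega)|\hat\phi(\omega)|^2d\omega,\qquad g(\omega)=\sum_{i,i'}G_{ii'}x_ix_{i'}e^{\mathrm i\omega\cdot(c_i-c_{i'})}.\tag{4}$$
The left side lies in $[\alpha_k,\beta_k]$. The measure $|\hat\phi|^2d\omega$ is a radial probability measure with second moment $\|\nabla\phi\|^2=j^2/R^2$.

*Bernstein's inequality.* The value $g(\omega)$ is the Hermitian form of $G$ at a complex unit vector, so it lies in $[\alpha,\beta]$. Let $\bar g$ be the average of $g$ over sign changes of the coordinates of $\omega$. Replacing $g$ by $\bar g$ changes neither the integral in (4) nor the value $g(0)=\langle x,Gx\rangle$.

In each variable, $\bar g$ is even and has degree at most $l-1$. Applying Bernstein's inequality to $\bar g-(\alpha+\beta)/2$ bounds each pure second derivative by $(l-1)^2(\beta-\alpha)/2$. Move from $0$ to $\omega$ one coordinate at a time. By evenness, the first derivative vanishes at the start of each step, so
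$$|\bar g(\omega)-\bar g(0)|\le\tfrac14(l-1)^2(\beta-\alpha)\|\omega\|^2.$$
Thus (4) differs from $\langle x,Gx\rangle$ by at most $\tau(\beta-\alpha)$. Taking $x$ to be the extreme eigenvectors gives
$$\alpha\ge\alpha_k-\tau(\beta-\alpha),\qquad\beta\le\beta_k+\tau(\beta-\alpha).$$

Scale so that $\alpha_k=1$ and $\beta_k=\gamma^2$. Subtracting the two inequalities yields $\beta-\alpha\le(\gamma^2-1)/(1-2\tau)$. Therefore
$$\alpha\ge\frac{1-\tau-\tau\gamma^2}{1-2\tau},\qquad\beta\le\frac{(1-\tau)\gamma^2}{1-2\tau}.$$
If the first numerator is positive, divide the two bounds. Otherwise the claim is trivial. ∎

### Appendix B. Proof of Proposition 2.2

Scale $D$ to have operator norm one. Put
$$h=\theta_a^*-\theta_{a0},\qquad m=m^*-m_0,\qquad z=m+Dh,\qquad E=\|m\|^2+\|Dh\|^2.$$
Feasibility gives $\|Az\|\le2\epsilon$. If $S$ is the support of $\theta_{a0}$, optimality gives $\|h_{S^c}\|_1\le\|h_S\|_1$. Hence $\|h\|_1\le2\sqrt s\|h\|$. Also $\|h\|\le\kappa\|Dh\|$.

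Each column of $D$ has $\ell_1$ norm at most $l^{d/2}$, so
$$|\langle m,Dh\rangle|\le\|m\|_\infty\,l^{d/2}\|h\|_1\le2\eta\kappa\|m\|\|Dh\|.$$
It follows that $\|z\|^2\ge(1-2\eta\kappa)E$.

Split $h$ into blocks $h_1,h_2,\dots$ of at most $s$ entries, in decreasing order of magnitude. Then
$$\sum_i\|h_i\|\le\|h_1\|+\|h\|_1/\sqrt s\le3\|h\|.$$
Any two of the vectors $m,Dh_1,Dh_2,\dots$ lie in a subspace on which the symmetric bilinear form of $A^TA-I$ has norm at most $\delta(A)$. Expanding $z$ gives
$$\big|\|Az\|^2-\|z\|^2\big|\le\delta(A)\big(\|m\|+3\kappa\|Dh\|\big)^2\le10\,\delta(A)\kappa^2E.$$
Thus $4\epsilon^2\ge\big(1-2\eta\kappa-10\,\delta(A)\kappa^2\big)E$. ∎

### Appendix C. Proof of Theorem 2.3

For a finitely supported $f:\mathbb Z^d\to\mathbb R$, define
$$(Mf)(c)=2^{-d}\sum_{\iota\in\{0,1\}^d}f(c-\iota),\qquad\mathcal E(f)=\|f\|^2-\|Mf\|^2.$$
We need two lemmas, proved in Appendices F and G. The first is a lattice Faber–Krahn inequality with a penalty in place of a support constraint.

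**Lemma 5.1.** *For $\xi\in(0,1)$ there is $L=L(\xi,d)\ge1$ such that, for all $K\ge L$, all $T\subset\mathbb Z^d$ with $|T|\le K$, and all finitely supported $f$,*
$$\mathcal E(f)+LK^{-2/d}\|f_{T^c}\|^2\ge(1-\xi)\tfrac14\Lambda_dK^{-2/d}\|f\|^2.\qquad∎$$

The second turns a null vector into the relation (3).

**Lemma 5.2.** *Let $D_0$ be $l$-local on a cube $W$, with $\gamma_k(D_0)<\infty$, with a zero row, and with supporting cubes that cover $W$. Suppose its kernel is spanned by a vector $x^0$ with no zero entry, and that $\|x^0_S\|_1>\|x^0_{S^c}\|_1$ for some $|S|\le s$.*

*Then every grid containing $W$ carries an injective $l$-local $D$ that satisfies (3), with $\gamma_k(D)$ arbitrarily close to $\gamma_k(D_0)$. If $D_0$ has equal-norm columns, $D$ can be chosen to have them too.* ∎

**Step 1: the hub form.** Let $V=\{1,\dots,N\}^d$, and extend functions on $V$ by zero. On $\mathbb R^V$, the matrix $M^TM$ is the $d$-th tensor power of the tridiagonal matrix with entries $\frac14,\frac12,\frac14$. Its largest eigenvalue is simple. This eigenvalue and its eigenvector are
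$$\rho=\cos^{2d}\frac{\pi}{2N+2},\qquad\psi(v)=\prod_{\nu=1}^d\sin\frac{\pi v_\nu}{N+1}>0,$$
and $1-\rho\le d\pi^2/(4N^2)$.

For $c\in\{1,\dots,N+1\}^d$, let $V_c=V\cap(c-\{0,1\}^d)$ and
$$H_c(f)=(M\psi)(c)\,2^{-d}\sum_{v\in V_c}\frac{f(v)^2}{\psi(v)}-(Mf)(c)^2 .$$
By the Cauchy–Schwarz inequality, $H_c$ is a positive semidefinite form in the variables indexed by $V_c$. Since $M^TM\psi=\rho\psi$ on $V$, we obtain the ground-state representation
$$\sum_cH_c(f)=\rho\|f\|^2-\|Mf\|^2=\mathcal E(f)-(1-\rho)\|f\|^2.$$

**Step 2: a local matrix.** Let $l\ge4$, and put
$$P=l-2,\qquad b=P^d-2^d,\qquad\sigma^2=1-2^{-d}.$$
Fix weights $w_v>0$. The coefficients are one hub $f(v)$ and $b$ satellites $u_{v,1},\dots,u_{v,b}$ for each $v\in V$. Put
$$\zeta_{v,i}=u_{v,i}-w_vf(v)/\sqrt b.$$
When $b=0$, there are no satellites and $\zeta$ is empty.

Define the pixel sets
$$J_c=Pc+\{0,1\}^d,\qquad C_v=Pv+\{0,\dots,P-1\}^d,\qquad Q_v=Pv+\{0,\dots,P+1\}^d,$$
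and the cube $W=\bigcup_{v\in V}Q_v$. The sets $J_c$ and $C_v\setminus J_v$ are pairwise disjoint subsets of $W$. Define $D_0(f,u)\in\mathbb R^W$ as follows.

- On $|V_c|$ of the pixels of $J_c$, place the vector obtained by applying the square root of the matrix of $H_c$ to $f|_{V_c}$.
- On the $b$ pixels of $C_v\setminus J_v$, place the numbers $\sigma\zeta_{v,i}$.
- Place zero on all other pixels.

Hub $v$ touches only $C_v$ and the sets $J_{v+\iota}$ with $\iota\in\{0,1\}^d$. These lie in the cube $Q_v$ of side $l$. Each satellite touches one pixel. So $D_0$ is $l$-local, and it has $N^d(b+1)\le|W|$ columns. It has a zero row, because $V_{(1,\dots,1)}$ has only one element. By Step 1,
$$\|D_0(f,u)\|^2=\mathcal E(f)-(1-\rho)\|f\|^2+\sigma^2\|\zeta\|^2.\tag{5}$$
Its kernel is spanned by the positive vector $x^0$ with $f=\psi$ and $u_{v,i}=w_v\psi(v)/\sqrt b$.

**Step 3: parameters.** Define constants depending only on $\xi$ and $d$:
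$$N_0=\max\Big\{1,\pi\sqrt{d/(\xi\Lambda_d)}\Big\},\qquad\vartheta=\frac{\xi}{4(N_0+1)^d},\qquad w_0=\frac{\xi\vartheta}{6}.$$
Then put
$$K=\frac{k}{(1-\xi)b},\qquad\lambda=\tfrac14\Lambda_dK^{-2/d},\qquad N=\lceil N_0K^{1/d}\rceil .$$
Take $l_0$ and $K_0$ large enough that, with $L$ from Lemma 5.1,
$$b\ge(1-\xi)l^d,\quad w_0\sqrt b\ge1,\quad K\ge\max\{L,2/\xi\},\quad LK^{-2/d}\le\tfrac14\xi w_0^2,\quad\lambda\le\tfrac18.$$
These choices give $1-\rho\le\xi\lambda$ and $K\le N^d\le(N_0+1)^dK$.

Let $Z$ consist of the $\lfloor s/b\rfloor$ sites of $V$ where $\psi$ is largest. Since $1\le\frac34\xi K\le s/b\le K$, this set exists and $|Z|\ge\vartheta N^d$. Set $w_v=\xi$ on $Z$ and $w_v=w_0$ elsewhere.

**Step 4: conditioning.** Let $(f,u)$ be $k$-sparse. Let $T$ be the set of sites with more than $(1-\xi)b$ nonzero satellites, so that $|T|\le K$. Every other site has at least $\xi b$ zero satellites. Hence
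$$\|\zeta\|^2\ge\xi w_0^2\|f_{T^c}\|^2.$$
Since $\sigma^2\ge\frac12$, Eq. (5) and Lemma 5.1 give
$$\|D_0(f,u)\|^2\ge\mathcal E(f)+\tfrac14\xi w_0^2\|f_{T^c}\|^2-\xi\lambda\|f\|^2+\tfrac14\|\zeta\|^2\ge(1-2\xi)\lambda\|f\|^2+\tfrac14\|\zeta\|^2.$$
From $\|u\|\le\|\zeta\|+\xi\|f\|$ we get $\|f\|^2+\|u\|^2\le(1+2\xi^2)\|f\|^2+2\|\zeta\|^2$. As $\lambda\le\frac18$, it follows that
$$\alpha_k\ge\frac{(1-2\xi)\lambda}{1+2\xi^2}.$$

In the other direction,
$$\sigma^2\|\zeta\|^2\le\sigma^2\big(\|u\|+\xi\|f\|\big)^2\le\|u\|^2+\frac{\sigma^2}{1-\sigma^2}\,\xi^2\|f\|^2.$$
Together with $\mathcal E(f)\le\|f\|^2$, this gives $\beta_k\le1+2^d\xi^2$. Therefore
$$\gamma_k(D_0)\le(1+O_d(\xi))\lambda^{-1/2}\le(1+O_d(\xi))\frac{2}{\sqrt{\Lambda_d}}\frac{k^{1/d}}{l}.$$

**Step 5: concentration of the null vector.** Let $S$ index the satellites of the sites in $Z$. Then $|S|\le s$, and
$$\|x^0_S\|_1=\xi\sqrt b\sum_{v\in Z}\psi(v)\ge\xi\vartheta\sqrt b\,\|\psi\|_1 .$$
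The remaining entries satisfy
$$\|x^0_{S^c}\|_1\le(1+w_0\sqrt b)\|\psi\|_1\le2w_0\sqrt b\,\|\psi\|_1\le\tfrac13\|x_S^0\|_1 .$$

By (5), a satellite column has squared norm $\sigma^2$, and hub $v$ has squared norm $\sigma^2-(1-\rho)+\sigma^2w_v^2$. All these numbers lie in $[(1-\xi)\sigma^2,(1+\xi)\sigma^2]$.

Rescale every column to norm $\sigma$, and rescale the null vector accordingly. This changes $\gamma_k$ and the ratio $\|x^0_S\|_1/\|x^0_{S^c}\|_1$ by a factor of at most $\sqrt{(1+\xi)/(1-\xi)}<3/2$. The bound of Step 4 keeps its form, and the ratio still exceeds $2$. Lemma 5.2 finishes the proof. ∎

### Appendix D. Proof of Theorem 2.4

(i) As $k/l^d\to\infty$, we have $R\sim(k/v_d)^{1/d}$ and $\tau\to0$. If also $l\to\infty$, the right side of (2) is asymptotic to $2k^{1/d}/(\sqrt{\Lambda_d}\,l)$. For the upper bound, apply Theorem 2.3 with an arbitrarily small $\xi\le\xi_0$.

(ii) Let $k=2s$. If $\gamma_k(D)=1$, the columns are orthogonal and have equal norms. Proposition 2.2 then shows that $\Gamma_d\ge1$. When $s/l^d$ exceeds a constant depending on $d$, Eq. (2) gives $\Gamma_d\ge c\,s^{1/d}/l$. These two facts prove the lower bound.

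For the upper bound, first let $l=4$, so that $b=0$. Use Steps 1 and 2 of Appendix C with $\xi=1/8$, $K=2s$, and $N_0,N,\lambda$ defined from these as in Step 3. For large $s$, apply Lemma 5.1 with $T$ the support of $f$. By (5), $\alpha_k\ge\frac34\lambda$ and $\beta_k\le1$.

Let $S$ be the $s$ sites where $\psi$ is largest. Then $\|\psi_S\|_1\ge\vartheta'\|\psi\|_1$ with $\vartheta'=\frac12(N_0+1)^{-d}$. Multiply the columns in $S$ by $\vartheta'/2$. The new null vector has more than half of its $\ell_1$ mass on $S$, and $\gamma_k$ grows by a factor of at most $2/\vartheta'$. Lemma 5.2 gives $\Gamma_d(2s,s,4)\le Cs^{1/d}$.

Now take $l_0$ and $K_0$ from Theorem 2.3 with $\xi=1/8$. That theorem covers $l\ge l_0$. Monotonicity in $l$ and the case $l=4$ cover $4\le l<l_0$. Thus, for large $s$,
$$\Gamma_d(2s,s,l)\le C's^{1/d}/l\qquad\text{whenever }l\ge4\text{ and }s\ge K_0l^d.$$
If $s<K_0l^d$, apply this bound with $l'=\lfloor(s/K_0)^{1/d}\rfloor$. For large $s$ we have $4\le l'\le l$, so monotonicity gives $\Gamma_d(2s,s,l)\le2C'K_0^{1/d}$. ∎

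### Appendix E. Proof of Corollary 2.5

Testing $D$ on coefficient arrays supported on one fiber shows that $\gamma_k(D_\nu)\le\gamma_k(D)$ for each $\nu$. Suppose $\gamma_k(D)\le\gamma<\sqrt{1/\tau-1}$, with $\tau$ computed in dimension one. Theorem 2.1 bounds each $\kappa(D_\nu)$ independently of the grid, and hence bounds $\kappa(D)=\prod_\nu\kappa(D_\nu)$. Proposition 2.2 gives the lower bound on the threshold.

Conversely, take $D_1$ and $x$ from Theorem 2.3 on an interval of $n_1$ pixels. Let $D=D_1\otimes I$ and $B=\mathbf 1\otimes I$, with the identity acting on the other modes. Then $\gamma_k(D)=\gamma_k(D_1)$, $\mu=1$, and $\eta^2=sl^d/n_1\to0$ as $n_1\to\infty$. The vector $D(x\otimes e_1)$ lies in the span of $B$, so the argument following Theorem 2.3 applies. ∎

### Appendix F. Proof of Lemma 5.1

Let $\|f\|=1$. Let $F_0$ equal $f(v)$ on the unit cube centered at $v$, and let $F_1$ be the continuous piecewise multilinear interpolant of $f$.

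On the cube $c-[0,1]^d$, use coordinates $y\in[-\frac12,\frac12]^d$ about its center. There are coefficients $a_I=a_I(c)$, indexed by $I\subset\{1,\dots,d\}$, such that almost everywhere on this cube
$$F_0=\sum_Ia_I\prod_{\nu\in I}\operatorname{sgn}y_\nu,\qquad F_1=\sum_Ia_I\prod_{\nu\in I}2y_\nu .$$
Here $a_\emptyset=(Mf)(c)$ and $\sum_c\sum_Ia_I^2=1$. Hence $\sum_c\sum_{I\ne\emptyset}a_I^2=\mathcal E(f)$.

Orthogonality of the products gives
$$\|\nabla F_1\|^2=4\sum_c\sum_{I\ne\emptyset}|I|\,3^{1-|I|}a_I^2\le4\mathcal E(f).$$
Comparing both functions with $a_\emptyset$ on each cube gives $\|F_1-F_0\|\le2\sqrt{\mathcal E(f)}$.

We may assume that the left side of the claimed inequality is at most $\frac14\Lambda_dK^{-2/d}$. Then
$$\|F_1-F_0\|\le\sqrt{\Lambda_d}\,L^{-1/d},\qquad\|f_{T^c}\|^2\le\Lambda_d/(4L).$$
Put $a=\sqrt{\Lambda_d}\,L^{-1/d}+\sqrt{\Lambda_d/(4L)}$ and $U=T+[-\frac12,\frac12]^d$. The set $U$ has volume at most $K$. Moreover $\|F_1\|\ge1-a$, and the $L^2$ norm of $F_1$ outside $U$ is at most $a$.

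Let $t=\sqrt{a/K}$ and $F=(|F_1|-t)_+$. By Chebyshev's inequality,
$$|\{F\ne0\}|\le K+a^2/t^2=(1+a)K.$$
Also $\|\min(|F_1|,t)\|^2\le t^2K+a^2=a+a^2$, so $\|F\|\ge1-a-\sqrt{a+a^2}$. For small $a$, the Faber–Krahn inequality gives
$$4\mathcal E(f)\ge\|\nabla F\|^2\ge\Lambda_dK^{-2/d}(1+a)^{-2/d}\big(1-a-\sqrt{a+a^2}\big)^2.$$
Since $a\to0$ as $L\to\infty$, a large enough $L$ proves the claim. ∎

### Appendix G. Proof of Lemma 5.2

Assign each pixel $z\in W$ to a column $i(z)$ whose supporting cube contains it. Define a matrix $E$ by $E_{z,i(z)}=1/x^0_{i(z)}$, with all other entries zero. Then $Ex^0=\mathbf 1_W$, and $D_0+tE$ is $l$-local.

Because $D_0$ has a zero row, $\mathbf 1_W$ is not in its range. So the map $(y,c)\mapsto D_0y+c\mathbf 1_W$ is injective on $(x^0)^\perp\times\mathbb R$. For small $t>0$, the nearby map
$$(y,c)\mapsto(D_0+tE)y+c\mathbf 1_W=(D_0+tE)(y+cx^0/t)$$
is also injective. Hence $D_0+tE$ is injective.

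Let $\sigma_0$ be the norm of one column of $D_0$. Define
$$D=(D_0+tE)\oplus\sigma_0I,\qquad x=\big(x^0,\ (t/\sigma_0)\mathbf 1\big),$$
where the identity acts on the pixels outside $W$. Then $D$ is injective and $l$-local, and $Dx=t\mathbf 1$.

Since $\alpha_k(D_0)\le\sigma_0^2\le\beta_k(D_0)$, we have $\gamma_k(D)\to\gamma_k(D_0)$ as $t\to0$. On the fixed grid, the added entries of $x$ have total mass $O(t)$, so (3) holds for small $t$. If $D_0$ has equal-norm columns, rescaling the columns of $D$ by factors $1+O(t)$ restores that property and preserves the other conclusions. ∎
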